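# MSC: A Polynomial-Time Planner for Touching Discs and Balls in Free Space with a Worst-Case Total Distance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ labeled discs or balls of unit diameter in obstacle-free $\mathbb R^k$, $k\in\{2,3\}$. The robots may touch. Let $L$ and $D$ be the sum and the maximum of the start-to-goal distances, and let $W$ be the width of the initial configuration. We give a deterministic algorithm that uses polynomially many real operations and, for every instance, returns one plan with total distance $O(L+n)$ and makespan $O(D+W+n^{1/k})$. The total distance is therefore within a constant factor of optimal whenever the average start-to-goal distance is at least a positive constant. For uniformly random labels, both objectives are constant-factor optimal in expectation, with no density assumption. The term $n$ cannot be replaced by $o(n)$. In the plane, total distance $O(L+n)$ can force makespan $\Omega(\sqrt n)$ even when $D=1$.

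## I. Introduction

Tightly packed robots must make room before they can pass each other. The SEAR algorithm of Han, Rodriguez and Yu [1] does so by dilating the whole configuration. If the initial and goal configurations lie in balls of radius $r_b$ whose centers are $d$ apart, SEAR has makespan $O(r_b+d)$ and total distance $O(n(r_b+d))$. The main theorem of [1] states that both are constant-factor optimal in expectation, provided that the labels are uniformly random and both configurations fit in boxes of volume $\Theta(n)$.

Random labels matter there because they make the trips long enough to pay for the dilation. If the robots of a close packing only need to move a few diameters each, the dilation alone costs $\Omega(n^{1+1/k})$, while the sum $L$ of the start-to-goal distances is $O(n)$.

This paper makes two contributions, both for congruent robots without obstacles in dimensions two and three.

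First, the match–sweep–carry (MSC) pipeline achieves total distance $O(L+n)$ on every instance and keeps the makespan bound of [1]. For total distance, the probabilistic and density hypotheses of [1] are thus replaced by the single condition $L=\Omega(n)$. The main theorem of [1] follows as a corollary, without its density hypothesis.

Second, we show that $L=\Omega(n)$ is the threshold for a guarantee of the form $O(L)$. We also show that in the plane the term $\sqrt n$ in our makespan bound is forced by the distance guarantee.

**Related work.** Most later work on this problem concerns makespan. Demaine et al. [2] obtain makespan $O(D)$ for well-separated discs and $O(D+\sqrt n)$ for arbitrary discs, where $D$ is the largest start-to-goal distance. They also prove that the ratio of makespan to $D$ can be $\Omega(n^{1/4})$. For arbitrary discs, their upper bound implies total distance $O(nD+n^{3/2})$. Constant-factor makespan is also known on grids of any fixed dimension [3], and for discs in a rectangle whose centers are more than $4/3$ diameters apart [4]. Small explicit factors are known for random grid instances [5].

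For total distance, the closest result is that of Agarwal, Geft, Halperin and Taylor [6]. It gives a constant factor, even among obstacles, but each start and goal must lie in a disc of twice the robot radius that meets no other start or goal. Solovey et al. [7] obtain additive error $O(n)$ for separated unlabeled discs. Farhana, Filtser and Goldshtein [8] weaken the separation assumptions, and for labeled discs they obtain a factor $O(n)$. We know of no earlier $O(L+n)$ bound for labeled robots without separation.

Several of our tools are borrowed. The match step rests on complete saturation of densest lattices [11]. Moving discs in the order of a sweep is standard [12], and so are detours around parked robots [6]. The scheduling uses edge coloring and routing by matchings [13], random delays [14], random detours [15], and conditional expectations [16]. Lemma III.2 is a weighted version of the area argument in [2]. The main new ingredients are a constant-time procedure that loosens a layer of touching robots, and the use of moving cavities to transport robots in parallel through a close packing.

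**Organization.** Section II fixes the model. Section III proves the lower bounds and states the main theorem. Section IV describes and analyzes the pipeline. Section V lists what remains open.

## II. Problem Formulation

Let $k\in\{2,3\}$ and $n\ge2$. A *configuration* is a tuple $X=(x_1,\dots,x_n)$ of points of $\mathbb R^k$ with $\|x_i-x_j\|\ge1$ for $i\ne j$. A *plan* moves the points at speed at most 1 so that they form a configuration at all times. Its *makespan* $T$ is its duration, and its *total distance* $S$ is the sum of its path lengths.

**Problem 1 (CMPP).** Given configurations $X^I$ and $X^G$, find a plan from $X^I$ to $X^G$ with small $S$ and $T$.

Put
$$L=\sum_i\|x_i^I-x_i^G\|,\qquad D=\max_i\|x_i^I-x_i^G\|.$$
Every plan has $S\ge L$ and $T\ge D$. Let $W$ be the least distance between two parallel hyperplanes enclosing the points of $X^I$.

In [1], robots may not touch. Our upper bounds cover that convention, since one can run the algorithm with a slightly larger diameter. Running time counts real operations, including floor, square root and trigonometric functions. All implied constants in the results of Section III are absolute.

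Let $b_1,\dots,b_k$ be unit vectors with pairwise inner products $1/2$. They generate the triangular or the face-centered cubic lattice $\Lambda$, whose points we call *sites*. We use two classical facts.

* **(P1)** No packing of unit-diameter balls in $\mathbb R^k$ has greater density than $\Lambda$ [9], [10].
* **(P2)** In a planar packing of unit-diameter discs, every Voronoi cell has area at least $\sqrt3/2$, with equality only for the regular hexagon circumscribed about the disc [9].

## III. Main Results

### A. Lower Bounds on Optimality

For integers $J,q\ge1$, define the instance $I(J,q)$ as follows. Robots start on the sites $\sum a_ib_i$ with $0\le a_i<q(2J+1)$. Split these sites into $q^k$ boxes with $2J+1$ sites per side. In a box with central site $v$, the robots at $v$ and $v+b_1$ must exchange places. All other robots end where they start. Thus
$$n=q^k(2J+1)^k,\qquad L=2q^k,\qquad D=1,\qquad W=O(n^{1/k}).$$

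**Lemma III.1.** *Every plan for $I(J,q)$ has $S=\Omega(JL)=\Omega\big(L\,(n/L)^{1/k}\big)$.*

*Proof.* The parallelepiped spanned by the $b_i$ splits into two regular triangles if $k=2$, and into two regular tetrahedra and a regular octahedron if $k=3$. This gives a face-to-face tiling with unit edges. Let the vertices of the tiles move with the robots, and define the signed volume of a tile by its oriented boundary.

Each tile is infinitesimally rigid [17]. Its number of edges (3, 6 or 12) equals its number of degrees of freedom modulo rigid motions. By the inverse function theorem, the edge lengths are smooth local coordinates for its shape. At the regular shape, the partial derivatives of the volume are equal by symmetry, and hence positive by scaling. So there are constants $c>0$ and $\varepsilon\in(0,1)$ with the following property. While a tile is deformed continuously with all edge lengths $\ell_e$ in $[1,1+\varepsilon]$, its volume exceeds the initial value by at least $c\sum_e(\ell_e-1)$.

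For a central site $v$ and $1\le j\le J$, the set $P=v+\{\sum a_ib_i: a_i\in[-j,j]\}$ is a union of tiles. Its edge from $v-b_1$ to $v$ ends with length 2. Consider the first time at which an edge in $P$ has length $1+\varepsilon$. The sum of the tile volumes in $P$ has then grown by at least $c\varepsilon$.

Inner facets cancel in this sum, so it depends only on the robots that started on $\partial P$. If their displacements add up to $\eta\le1$, the sum has changed by $O(\eta)$, as one sees by evaluating it with the inner vertices in their initial positions. These robots therefore travel $\Omega(1)$ in total. The $Jq^k$ boundaries $\partial P$ carry disjoint sets of robots, which proves the lemma. ∎

Fixing a large $J$ and letting $q\to\infty$ shows that no bound $S\le O(L)+o(n)$ holds for all instances.

**Lemma III.2.** *For $k=2$ and all large $q$, every plan for $I(1,q)$ has $S\cdot T=\Omega(n^{3/2})$.*

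*Proof.* Let $\alpha_i$ be the area of the part of the Voronoi cell of robot $i$ that lies within distance 1 of its center, and let $\alpha_0=\sqrt3/2$. Extend the configuration to a maximal packing. This shrinks each cell to a subset of the unit disc about its center. By (P2), $\alpha_i\ge\alpha_0$, with equality only if $i$ touches six robots.

Call $i$ *loose* if some center is at a distance in $[1.2,1.5]$ from its own. A robot touching six others is not loose. The area $\alpha_i$ depends continuously on the boundedly many centers within distance 2. By compactness, there is a constant $c>0$ such that $\alpha_i\ge\alpha_0+c$ for every loose robot.

Let $\psi(x)$ be the distance from $x$ to the complement of the convex hull of $X^I$. For a constant $c_1>0$, there are $\Omega(n)$ robots that start at a central site with $\psi\ge2c_1\sqrt n$. Note that $S\ge L=2n/9$, so we are done if $T\ge c_1\sqrt n$. Otherwise these robots keep $\psi\ge c_1\sqrt n$ throughout.

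Each of them is loose for at least $0.15$ time units, because its distance to one neighbor changes from 1 to 2 at rate at most 2. So at some time $t$, $\Omega(n/T)$ of them are loose. Since $\psi$ is 1-Lipschitz,
$$\alpha_0\sum_i\psi(x_i(t))+\Omega(n^{3/2}/T)\le\sum_i\alpha_i\psi(x_i(t))\le\int\psi+\pi n .$$
The Voronoi hexagons of $\Lambda$ tile the plane, so
$$\int\psi\le\alpha_0\sum_i\psi(x_i^I)+O(n)\le\alpha_0\sum_i\psi(x_i(t))+\alpha_0S+O(n).$$
Hence $n^{3/2}/T=O(S+n)=O(S)$. ∎

On these instances, total distance $O(L+n)$ therefore forces makespan $\Omega(\sqrt n)$.

### B. MSC and Upper Bounds on Optimality

The pipeline converts the configuration into a subset of $\Lambda$ at constant cost per robot. Inside the lattice, a cavity of constant size can travel at constant cost per unit length and carry one robot with it.

> **Algorithm 1: The MSC pipeline**
> 1. **Match.** Assign distinct nearby sites to the starts, and likewise to the goals.
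> 2. **Sweep.** Move the robots onto their start sites, one layer at a time.
> 3. **Carry.** Use cavities to take the robots to their goal sites.
> 4. Run the sweep for the goal configuration backward.

Instances with $D\ge n^3$ are handled directly, which keeps the running time independent of $D$.

**Theorem III.1.** *For $k\in\{2,3\}$, a deterministic algorithm with running time polynomial in $n$ computes, for every obstacle-free CMPP instance, a plan with*
$$S=O(L+n)\qquad\text{and}\qquad T=O(D+W+n^{1/k}).$$

The proof occupies Section IV.

**Corollary III.1.** *Let $\alpha>0$. The plan of Theorem III.1 has the following properties.*

1. *If $L\ge\alpha n$, its total distance is within a factor $O(1+1/\alpha)$ of optimal.*
2. *If $D\ge\alpha(W+n^{1/k})$, the same holds for its makespan.*
3. *Fix any two unlabeled configurations and assign the goals uniformly at random. Then the expected total distance and the expected makespan are within constant factors of the respective expected optima.*

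*Proof.* Parts 1 and 2 follow from $S\ge L$ and $T\ge D$.

For part 3, each start has at most one goal at distance less than $1/2$, so $\mathbb E L\ge n/4$. Let $\Delta$ be the diameter of $X^I$, attained by two starts. The open balls of radius $\Delta/2$ about them are disjoint, so one of them contains at most half of the goals. Thus $\mathbb ED\ge\Delta/4$. Finally, $W\le\Delta$ and $n^{1/k}=O(\Delta)$. ∎

*Remark.* We have $D\le d+2r_b$ and $W+n^{1/k}=O(r_b)$. So Theorem III.1 implies both cost bounds of [1] on every instance. If $X^I$ fits in a box of volume $O(n)$, then $W=O(n^{1/k})$ and the makespan is $O(D+n^{1/k})$. In the plane, this matches the bound of [2] while reducing the distance bound from $O(nD+n^{3/2})$ to $O(L+n)$.

## IV. The MSC Pipeline in Detail

Let $e$ be a unit vector along which $X^I$ has width $W$. It can be computed from the convex hull in polynomial time. We call $e$ *vertical* and $z(x)=\langle x,e\rangle$ the *height* of $x$. Orient $\Lambda$ so that $b_1,\dots,b_{k-1}$ are horizontal.

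### A. Matching to the Lattice

**Lemma IV.1.** *For every configuration $X$ there are distinct sites $y_i$ with $\|x_i-y_i\|<1$. They can be found in polynomial time.*

*Proof.* Let $X'$ be a subset of the centers, and let $Z$ be the set of sites at distance less than 1 from $X'$. Then $(\Lambda\setminus Z)\cup X'$ is a packing. Suppose $|Z|<|X'|$. Repeating this replacement at all translates by $q\Lambda$, for a large integer $q$, gives a packing denser than $\Lambda$. This contradicts (P1). Hall's condition therefore holds, and a bipartite matching gives the $y_i$. ∎

### B. Sweeping onto the Lattice

We move a gap of constant thickness down through the configuration. Each layer must cross the gap in constant time, although it may contain long, nearly horizontal chains of touching robots. The next lemma separates such robots by a constant amount.

**Lemma IV.2.** *There is a constant $\delta>0$ with the following property. Any configuration of at most $n$ robots with heights in $[0,1]$ can be moved, in time at most $1/4$, so that all squared distances become at least $1+\delta^2$. The motion has $O(\log n)$ linear pieces.*

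*Proof.* No robot will move more than $1/4$. So we need only consider pairs initially closer than 2, and these stay closer than 3. The *slack* of a pair is its squared distance minus 1.

First sort the robots by increasing height and raise the $j$-th by $j/(8n)$. All vertical gaps grow, and every slack becomes at least $1/(64n^2)$. Let $s_0=10^{-7}$, and let $s$ be the largest of $s_0,s_0/2,s_0/4,\dots$ with $100s^{11}\le1/(64n^2)$.

We describe a *round* that takes time at most $16s$ and raises the lower bound on the slack from $100s^{11}$ to $100(2s)^{11}$. We repeat it, doubling $s$, until $s=s_0$. The total time is at most $1/8+16s_0<1/4$, and $\delta^2=100s_0^{11}$.

A round consists of one *bend* for each horizontal coordinate $p$ and each phase $\varphi\in\{0,\pi/2\}$, so it has at most four bends. Put
$$f(p)=s^{-4}\sin(s^4p+\varphi),\qquad\text{so that}\quad |f'|\le1,\quad |f''|\le s^4 .$$
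At the start of a bend, write the height of robot $i$ as $s^2\mu_i+\zeta_i$, with $\mu_i\in\mathbb Z$ and $0\le\zeta_i<s^2$. We call $\mu_i$ its *sheet*. The bend consists of two linear motions, each performed by all robots together:

1. Raise robot $i$ by $s^3\mu_i$.
2. Displace it in the $(p,z)$-plane by $u_i=s^5\big(-\zeta_if'(p_i),\,f(p_i)\big)$.

Each displacement has length at most $2s$, which gives the time bound.

*Pairs in different sheets.* The first motion increases their vertical gap by at least $s^3$. The second changes that gap by at most $3s^5\le s^3/2$, and changes their $p$-difference by at most $2s^7$. So their slack never falls below its value at the start of the bend. It ends larger by at least $s^6/4-12s^7\ge s^{10}$.

*Pairs in one sheet.* The first motion does not affect their relative position. Put $a=p_i-p_j$, and choose $\xi$ between $p_i$ and $p_j$ with $f(p_i)-f(p_j)=af'(\xi)$. Then
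$$\langle x_i-x_j,u_i-u_j\rangle=s^5a\Big[\zeta_i\big(f'(\xi)-f'(p_i)\big)-\zeta_j\big(f'(\xi)-f'(p_j)\big)\Big].$$
This has absolute value at most $s^{11}a^2\le9s^{11}$. So the slack falls by at most $18s^{11}$ during the bend, and its net change is at least
$$s^{10}a^2f'(\xi)^2-18s^{11}.$$

A round thus loses at most $72s^{11}$ at any moment, and no collision occurs.

It remains to find a gain for a pair that shares a sheet in every bend. Its vertical gap is initially below $s^2$, so $|a|\ge0.7$ for some horizontal coordinate. Horizontal coordinates change by at most $4s^7$ in the round. In the two bends for that coordinate we therefore have $|a|\ge0.6$, and the two intermediate points $\xi,\xi'$ differ by at most 4. One of $|\cos(s^4\xi)|$ and $|\sin(s^4\xi')|$ is then at least $0.6$, which gives a gain of at least $s^{10}/8$.

In all cases the final slack is at least $s^{10}/8\ge100(2s)^{11}$. ∎

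**Lemma IV.3.** *Let the heights of $X$ lie in an interval of length $H$, and let $Y=(y_i)$ be as in Lemma IV.1. In polynomial time one can compute a plan from $X$ to $Y$ with makespan $O(H+1)$ in which every robot travels $O(1)$.*

*Proof.* Color the sites periodically with a constant number $\chi$ of colors, so that sites of equal color are at least 20 apart. Robot $i$ receives the color $\chi_i\in\{1,\dots,\chi\}$ of $y_i$. Its *line* is the vertical line through $y_i$. Put $h=4\chi+10$. *Layer $j$* consists of the robots with $z(x_i)\in[j,j+1)$.

We run stages $j$ in decreasing order, beginning with the top layer. Before stage $j$ the following holds.

* The robots of layers $j$ and below are *waiting* at $x_i$.
* The robots with $z(y_i)\ge j+2$ are *finished* and stand at $y_i+he$.
* Every other robot is *parked* at its *spot*, the point of its line at height $j+6+4\chi_i$.

Only parked robots and robots of layer $j$ move in stage $j$. All of them have $z(y_i)\in(j-1,j+2)$. Two of them with equal color therefore have lines at least 19 apart, and any two of their spots are at least 4 apart.

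When a robot *climbs*, it moves up its line. Where the line crosses the open unit ball about a parked robot, it follows a shortest arc on the boundary of that ball. These balls are at least 2 apart, so a climb avoids all parked robots and stays within distance 2 of the line. Robots of one color can thus climb together.

Stage $j$ has four steps.

1. Raise layer $j$ rigidly by 3, which increases its distances to the lower layers. Apply Lemma IV.2 to it. During the loosening its heights stay in $[j+2.75,\,j+4.25]$, clear of all other robots.

2. Cut the layer into $O(1)$ horizontal slices of thickness $\delta$. Treat the slices from the top, and each slice one color at a time. Each robot being treated rises to height $j+7$, moves horizontally by at most $5/4$ to its line, and climbs to its spot. The first rise is safe: a robot remaining in the layer is either no higher than the mover, or higher by at most $\delta$ and hence at horizontal distance at least 1. Height $j+7$ is clear of both the layer and the spots.

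3. Take the parked robots with $z(y_i)\ge j+1$. Their sites lie on at most two horizontal lattice planes. Treat the higher plane first, and each plane one color at a time. Each robot climbs to $y_i+he$. Every finished robot is at least as high as this destination, so its distance to the mover's line below the destination is at least 1. The detours lie at least 4 below all finished robots.

4. Lower the parked robots by 1.

This establishes the invariant for $j-1$ in time $O(1)$. A robot of layer $j$ is finished by the end of stage $j-2$, so it moves in at most three stages. We skip stages in which nothing moves, which leaves $O(\min(n,H+1))$ stages. Finally, translate all robots by $-he$. ∎

### C. Carrying Robots through the Lattice

#### 1) Couriers

Write $B(c,t)$ for the closed ball of radius $t$ about $c$.

**Lemma IV.4.** *There is a constant $\rho\ge10$ with the following property. If a site $v$ and a point $c$ are at distance $t\ge\rho$, then some segment of length 2 joins $v$ to $B(c,t-1)$ and keeps distance at least 1 from every site $w\ne v$ with $\|w-c\|\ge t$.*

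*Proof.* For a unit vector $u$, let $F_u=\{w\in\Lambda:\|w\|\le3,\ \langle w,u\rangle>0\}$. This set is finite. So there is $\gamma_u>0$ such that all unit vectors $\nu$ near $u$ satisfy $\|\nu-u\|<1/2$ and $\langle w,\nu\rangle\ge\gamma_u$ for all $w\in F_u$. Cover the unit sphere by finitely many such neighborhoods. Let $\gamma$ be the least of their constants, and put $\rho=\max(10,5/\gamma)$.

Take the vector $u$ of a neighborhood containing $\nu=(c-v)/t$, and use the segment from $v$ to $v+2u$. Its end is within $(t-2)+1$ of $c$. For $w\in F_u$,
$$\|v+w-c\|^2\le t^2-2t\gamma+9<t^2 .$$
Every other site $v+w\neq v$ has $\|w\|>3$ or $\langle w,u\rangle\le0$. In either case it is at distance at least 1 from the segment. ∎

Fix a constant $N$ such that the distance $t(c)$ from any point $c$ to its $N$-th nearest site is at least $\rho$. Let $\rho'$ be a constant upper bound on $t(c)$. As in [1], we fill unused sites with virtual robots, which are omitted from the output.

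A *courier at $c$* consists of $N$ nearest sites to $c$, all vacant, together with one robot at $c$, its *cargo*. Every point of $B(c,t(c)-1)$ is at distance at least 1 from all occupied sites. A courier can do two things.

*It can follow a polygonal path.* Move the cargo along the path, and pause at the finitely many points where the set of nearest sites must change. At such a point, the sites to be vacated and those to be filled are equal in number, and all lie at distance exactly $t(c)$. Treat them in pairs. By Lemma IV.4, the robot on the first site of a pair enters $B(c,t(c)-1)$. It passes around the cargo and reaches the second site by the same lemma in reverse. Only sites within $\rho'$ of the path are affected.

*It can trade its cargo for the robot on a site $v$ farther than $\rho'$ away.* Follow a path to $v$ until the first moment at which $\|v-c\|=t(c)$. The robot on $v$ is still there. It enters $B(c,t(c)-1)$ and changes places with the cargo, which goes to $v$. Now reverse the approach. The only net effect is the exchange of these two robots.

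#### 2) The courier graph

Fix a large constant integer $m$. Tile space by the translates, under $m\Lambda$, of the half-open parallelepiped spanned by $mb_1,\dots,mb_k$. Call these *cells* and index them by $\mathbb Z^k$. Each cell contains one site from each of the $M=m^k$ cosets of $m\Lambda$.

Choose one or two cosets, and call their sites *stations*. In each cell choose, periodically, three *parking places*: a *hub*, a *garage* and a *siding*. For large $m$, a volume argument lets us put each of them more than $10\rho'$ from all stations and all other parking places. We also keep them off the bisectors of pairs of sites.

The balls of radius $3\rho'$ about the stations and parking places form clusters of at most two balls. Hence no subfamily of them disconnects $\mathbb R^k$. We can therefore fix, periodically, two kinds of polygonal paths:

* between any two parking places in equal or adjacent cells, a path staying more than $3\rho'$ from all stations and all other parking places;
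* from each hub to each station of its cell, a path staying more than $3\rho'$ from all other parking places.

A courier on such a path does not interfere with parked couriers. Up to translation there are finitely many paths, over all choices of cosets. The resulting motions thus have bounded extent, duration and cost, and can be built into the algorithm.

Let $G$ be the graph in which the hubs form the grid $\mathbb Z^k$ and each garage is joined to the hub of its cell. Each vertex holds at most one courier. There are two *operations*.

* A *swap* interchanges the contents of two adjacent vertices. If both hold couriers, one of them waits at a siding. A swap never touches a station.
* A *trade* exchanges the cargo of a courier at a hub with the robot on a station of that cell.

A *step* is a set of operations on disjoint vertices. A step takes time $O(1)$, because it splits into $O(1)$ classes of mutually distant operations. An operation involving a courier costs total distance $O(1)$. A swap of two empty vertices costs nothing.

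#### 3) Scheduling

An *itinerary* is a sequence of *stops*: a garage, some stations, and the same garage again. A *leg* between consecutive stops in cells $a,a'\in\mathbb Z^k$ has length $1+\|a-a'\|_\infty$. The length of an itinerary is the sum over its legs. To *execute* an itinerary, a courier trades at its stations in order and returns to its garage.

**Lemma IV.5.** *Let $R\ge n^{1/k}$ be an integer. Suppose $O(n)$ couriers in distinct garages have itineraries of length at most $R$, and each cell contains $O(1)$ stops in all. Then all itineraries can be executed in $O(R)$ steps, at a cost proportional to their total length. The schedule can be computed deterministically in time polynomial in $R$.*

*Proof.* We may assume that $R$ exceeds a suitable constant. Put $\beta=\lceil R^{1/10}\rceil$. In cell coordinates, partition space into half-open cubes of side $\beta$, called *blocks*. All work done for a block will take place within distance $O(\beta)$ of it. By splitting the blocks into $O(1)$ classes, we can serve them in parallel with constant slowdown.

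We use two procedures. In an *excursion*, a courier walks by swaps through some of its stops, trading at the stations, and then repeats these swaps in reverse order. All couriers end where they began. A *transfer* interchanges the contents of two vertices at graph distance $\ell$ by $2\ell-1$ swaps, with no net effect on other vertices.

First execute each itinerary of length at most $\beta$ as one excursion. Only $O(\beta^k)$ of them begin in any block, so this takes $O(\beta^{k+1})=O(R)$ steps. From now on we consider only the other couriers.

*Nominal trajectories.* Each courier independently draws a uniform delay $\theta\in\{0,\dots,KR-1\}$, where $K$ is a large constant. It also draws an independent uniform vector $\omega\in\{0,1/R,\dots,(R-1)/R\}^k$. Its nominal trajectory starts at time $\theta$ and spends time $\ell$ on a leg of length $\ell$. At time $\tau$ into a leg from $a$ to $a'$, its position is
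$$a+\frac{\tau}{\ell}(a'-a)+\min(\tau,\ell-\tau)\,\omega .$$
Its speed in the maximum norm is at most 2. The courier is *under way* from just after its first stop up to and including its last.

*Window $j$* is the time interval $[j\beta,(j+1)\beta)$. For a block $B$, define:

* $U_{B,j}$, the number of couriers under way at time $j\beta$ with nominal position in $B$;
* $V_{B,j}$, the number of couriers with a stop in $B$ during window $j$.

Both are sums of independent indicators, one for each courier.

Fix a leg and an integer $\tau$, and put $g=\min(\tau,\ell-\tau)\le R$. The probability that this moment of the leg falls at time $j\beta$ is at most $1/(KR)$. Independently, the position lies in $B$ with probability at most $\min(1,(2\beta/g)^k)$. The latter probability is zero unless an end of the leg is within $2g$ of $B$, which holds for $O((g+\beta)^k)$ legs. So each of the $R+1$ values of $g$ contributes $O(\beta^k/(KR))$ to $\mathbb EU_{B,j}$. For large $K$ and $R$ we get
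$$\mathbb EU_{B,j}\le\beta^k/8,\qquad \mathbb EV_{B,j}=O(\beta^{k+1}/R)\le R^{-1/2}.$$

Only $O(nR^{k+1})\le R^8$ pairs $(B,j)$ can have a nonzero count. Summing over them, put
$$\Phi=\sum_{B,j}\Big(2^{\,U_{B,j}-\beta^k/2}+R^{(V_{B,j}-20)/2}\Big).$$
A sum $Z$ of independent indicators satisfies $\mathbb E\lambda^Z\le\exp((\lambda-1)\mathbb EZ)$. Hence
$$\mathbb E\Phi\le R^8\big(\exp(-\beta^k/5)+3R^{-10}\big)<1 .$$
Fix $(\theta,\omega)$ for one courier at a time, without increasing the conditional expectation of $\Phi$. Each courier has $KR^{k+1}$ choices, and the expectation of each term is a product over couriers, so this takes polynomial time. In the end, $U_{B,j}<\beta^k/2$ and $V_{B,j}<20$ for all $B$ and $j$.

*Simulation.* Before window $j$, we maintain that each courier under way at time $j\beta$ stands on a hub of the block containing its nominal position. The others are in their garages. Window $j$ is simulated as follows.

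1. Each courier with stops in the window makes an excursion through them.
2. Each courier whose last stop is in the window is transferred to its garage.
3. Each courier under way at both $j\beta$ and $(j+1)\beta$ moves to a free hub of its new block.
4. Each courier whose first stop is in the window is transferred to a free hub of its new block.

No courier starts and ends in the same window. Free hubs exist because $U_{B,j}+U_{B,j+1}<\beta^k$. By the bound on $V_{B,j}$, items 1, 2 and 4 involve $O(1)$ couriers per block, and each needs $O(\beta)$ steps.

In item 3, the couriers from a block $B$ have their destinations in the cube of $5^k$ blocks centered at $B$. Any permutation of a $k$-dimensional grid of side $5\beta$ can be performed in $O(\beta)$ steps of disjoint swaps, computable in polynomial time [13]. We apply this to the permutation that interchanges those couriers with their chosen free hubs.

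Each of the $O(R/\beta)$ windows thus takes $O(\beta)$ steps. It costs $O(\beta)$ for each courier that is under way or has a stop in it. An itinerary of length $\ell>\beta$ meets $O(\ell/\beta)$ windows, which gives the cost bound. ∎

#### 4) Building the itineraries

**Lemma IV.6.** *Suppose the $n$ real robots stand on sites. Give those on stations distinct target stations, at distances with sum $L_1$ and maximum $D_1$. There is a plan that takes them to their targets and returns all other real robots to their own sites, with*
$$S=O(L_1+n),\qquad T=O(D_1+n^{1/k}).$$
*It can be computed in time polynomial in $n$ and $D_1$.*

*Proof.* *Garages.* Call a cell *busy* if it, or one of its $3^k-1$ neighbors, contains a real robot or a target. Call it *free* otherwise. There are $O(n)$ busy cells. Since $m$ is large, the $N$ sites nearest the garage of a free cell hold only virtual robots. We can create a courier there at no cost, by deleting them and adding a virtual cargo.

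As in the Calderón–Zygmund decomposition, take the maximal dyadic cubes of $\mathbb Z^k$ in which the fraction of busy cells is at least $2^{-k-2}$. Call them *districts*. They are disjoint and cover the busy cells. They contain $O(n)$ cells in total, so each has side $O(n^{1/k})$. By maximality, less than a quarter of each district is busy. A district therefore has more free cells than it has stations in busy cells.

*Components.* Draw an arc from the station of each robot that must move to its target, and measure arcs as legs. The arcs form disjoint directed paths and cycles of total length $O(L_1+n)$. Write each component as $v_0,\dots,v_r$, with $v_r=v_0$ for a cycle. The last station of a path holds a virtual robot. A courier with virtual cargo that trades at $v_0,\dots,v_r$ in order delivers every robot of the component and ends with virtual cargo.

Choose $R_0=O(D_1+n^{1/k})$ at least as large as $n^{1/k}$, every arc length, and every district side.

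Cut each component of length at least $R_0$ into *runs* of consecutive arcs, each of length between $R_0$ and $3R_0$. Each run gets its own courier from the district of its first station.

Assign each shorter component to the district $Q$ containing its first station. Order the components of $Q$ by the positions of their first stations along a Hamiltonian path of $Q$, and concatenate their station sequences. The resulting length $\ell_Q$ is at most a constant times $|Q|$ plus a constant times the sum of their lengths. Each component adds $O(R_0)$. So we can cut the sequence, between components, into at most $1+\ell_Q/R_0$ groups of length $O(R_0)$. Each group gets a courier from $Q$. Its two legs to and from the garage add at most $2\min(R_0,|Q|)$.

Different couriers have different first stations, so all can be given distinct garages in free cells. Create all of them at the outset.

*Execution.* Apply Lemma IV.5 twice, with $R=O(R_0)$. In the first pass, the courier of each run trades at its first station only. The last station of every run now holds a virtual robot, since it is either the first station of a run or the end of a path. In the second pass, these couriers trade at the remaining stations of their runs, and the other couriers serve their groups.

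Within one pass no two couriers trade at the same station, so their relative timing does not matter. Each cell contains $O(1)$ stops. The itineraries have total length $O(L_1+n)$, because each run has length at least $R_0$ and $\sum_Q|Q|=O(n)$. After both passes all targets are correctly filled and all cargos are virtual.

*Restoration.* The swaps have displaced robots that were not on stations. Play the physical motions of all swaps backward, in reverse order, omitting the trades. A completed trade leaves the set of occupied positions unchanged, so this replay is collision-free.

Trades only exchange cargos with robots on stations. Swaps never touch a station, and they keep each cargo in its courier. The replay therefore returns all displaced robots to their own sites and leaves the stations as they are. It at most doubles the time and the distance. ∎

### D. Performance Analysis of MSC

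*Proof of Theorem III.1.* Suppose first that $D<n^3$. Lemma IV.1 gives lattice configurations $Y^I$ and $Y^G$ near $X^I$ and $X^G$. The heights of $X^G$ span at most $W+2D$. By Lemma IV.3, the motions $X^I\to Y^I$ and $Y^G\to X^G$ have total distance $O(n)$ and makespan $O(W+D+1)$.

To get from $Y^I$ to $Y^G$, form a bipartite multigraph with one edge per robot, joining its start cell to its goal cell. The degrees are at most $M$. By König's theorem, the edges can be properly colored with the $M$ cosets in polynomial time. Then proceed in three parts.

1. Within each start cell, move every robot to the site of its color.
2. For each coset in turn, move the robots of that color to the sites of that color in their goal cells.
3. Within each goal cell, move every robot to its site in $Y^G$.

Part 2 consists of $M$ applications of Lemma IV.6. For parts 1 and 3, list the $\binom M2$ pairs of cosets lexicographically. By selection sort, any permutation of a cell is obtained by going through this list and either transposing or skipping each pair. One application of Lemma IV.6 treats one pair in all cells.

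There are $O(1)$ applications in all, each with $L_1=O(L+n)$ and $D_1=O(D+1)$. This gives the stated bounds, and the running time is polynomial because $D<n^3$.

Now suppose that $D\ge n^3$. Sort the starts by their first coordinate and move the $j$-th by $3nj$ along the first axis. This motion is collision-free and gives points $a_i$ whose first coordinates differ by at least $3n$. Obtain points $a_i'$ from the goals in the same way. We will choose offsets
$$o_i\in\{0,3,\dots,3(n-1)\}^2\times\{0\}^{k-2}$$
and perform the three simultaneous linear motions $a_i\to a_i+o_i\to a_i'+o_i\to a_i'$. The first and the last are safe for any offsets.

In the middle motion, $i$ collides with $j$ only if $o_i$ is within distance 1 of the segment from $o_j+a_j-a_i$ to $o_j+a_j'-a_i'$. Project this segment to the plane of the offsets. A strip of width 2 containing the projection's unit neighborhood meets either every row or every column in an interval of length at most $2\sqrt2<3$. So each $j<i$ excludes at most $n$ of the $n^2$ candidates for $o_i$, and the offsets can be chosen greedily.

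Finally, reverse the spreading of the goals. The plan has $S\le L+O(n^3)=O(L)$ and $T\le D+O(n^2)=O(D)$. ∎

## V. Conclusion

For congruent discs and balls in free space, total distance $O(L+n)$ is always achievable, even when the robots touch. The same plan has makespan $O(D+W+n^{1/k})$. The result is theoretical: the constants are very large, we do not claim the cubic running time of [1], and the pipeline has not been implemented.

Three questions remain. Lemma III.1 rules out a bound $O(L)$ when $L=o(n)$, but it does not rule out a constant-factor approximation of the optimum in that range. Lemma III.2 is proved only in the plane. We also do not know whether the term $W$ is needed when it is much larger than $n^{1/k}$.
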